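# AN EXACT CONVERGENCE CRITERION AND SHARP ERROR BOUNDS FOR BINOMIAL SUBSET SELECTION IN ELITIST SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The generalized Levin-Robbins (GLR) procedure samples binomial systems until $b$ of them lead all others by $r$ successes. Zheng and Allen (2007) used it as the selection step of an elitist genetic algorithm and gave sufficient conditions for convergence with a prescribed probability. A necessary and sufficient condition for convergence with probability one is proved here, for fixed $b\ge2$ and nondecreasing leads $r_t$. The class considered consists of all finite problems with success probabilities in $(0,1)$ and all in-fill rules that offer an optimum with probability bounded away from zero. The elite eventually stays within $\Delta$ of the optimum throughout this class if and only if $\sum_t r_t^{-(b-1)/2}e^{-\gamma r_t}<\infty$, for an explicit $\gamma=\gamma_b(\Delta)$. For fixed $b\ge 2$ and a fixed indifference zone, the worst-case error of one GLR run is also determined up to constant factors, uniformly in the lead and the number of systems. This gives the smallest valid lead up to an additive constant.

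## 1 INTRODUCTION

When solutions are evaluated by simulation, a search can discard its best solution by chance. An elitist search limits this risk by requiring strong evidence before it chooses which solutions to keep. Stronger evidence costs more replications, so it matters how much is needed. This paper answers that question for the procedure of Zheng and Allen (2007), both over a whole search and within one selection.

### 1.1 Subset Selection with a Fixed Lead

Levin and Robbins (1981) introduced the fixed-lead rule and bounded its probability of correct selection by a ratio of powers of odds. Leu and Levin (2008) and Levin and Leu (2016) developed such bounds for subsets, and Levin and Leu (2020) studied the inequality behind the versions with elimination.

Suppose that $b$ of $m$ systems are kept, and that one of them must be within $\delta$ of the best with probability $1-\alpha$. Theorem 2 of Zheng and Allen (2007) prescribes the lead

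$$r=\left\lceil\frac{\log[(m/b-1)(1-\alpha)/\alpha]}{\lambda(\delta)}\right\rceil,\qquad \lambda(\delta)=2\log\frac{1+\delta}{1-\delta}.\tag{1}$$

The gap rule of Song and Fellouris (2017) has a threshold of similar form. Chen, He, and Zhang (2025) study the same retention goal with other, freely adaptive, sampling procedures.

### 1.2 Convergence of Elitist Search

Theorem 1 of Zheng and Allen (2007) builds on Rudolph (1996). It gives generation $t$ an indifference zone $\delta_t$ and a confidence $P_t$, with $\sum\delta_t=\Delta$ and $\prod P_t=P^*$. It concludes that the search converges to within $\Delta$ of the optimum with probability at least $P^*$. Their zones shrink geometrically, so the leads (1) grow geometrically.

Sufficient conditions for convergence with probability one are known for other random search methods (Andradóttir 1999; Zhou and Spall 2026). The model for our result is the necessary and sufficient condition of Hajek (1988) for simulated annealing.

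### 1.3 The Results

Throughout, $b\ge2$. For $0<y<1$ write

$$\theta(y)=\log\frac y{1-y},\qquad \Lambda_y(t)=\log(1-y+ye^t).$$

For $0<q<p<1$, let $\gamma(q,p)$ be the positive root of

$$\Phi(\beta)=b\Lambda_q(\beta/b)+\Lambda_p(-\beta),$$

and put $\gamma_b(\delta)=\min_p\gamma(p-\delta,p)$.

Theorem 1 shows that, for nondecreasing leads, the condition

$$\sum_t r_t^{-(b-1)/2}e^{-\gamma_b(\Delta)r_t}<\infty\tag{2}$$

characterizes almost sure convergence to within $\Delta$ over all finite binomial problems and admissible in-fill rules. Logarithmic leads therefore suffice, and $\Delta$ need not be divided among the generations.

Theorem 2 shows that, for fixed $b$ and $\delta$, the worst-case error of one selection has exact order

$$\min\left\{1,\ r^{-(b-1)/2}e^{-\gamma_b(\delta)r}+\frac{\log m}{r}\,e^{-b\lambda(\delta)r}\right\}.$$

The guarantee behind (1) decays only as $(m/b-1)e^{-\lambda(\delta)r}$. Both exponents above are strictly larger than $\lambda(\delta)$.

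Section 2 describes the algorithm and proves the convergence criterion. Section 3 treats one selection among many systems. Section 4 gives a bound with explicit constants and numerical comparisons, and Section 5 concludes.

## 2 THE ALGORITHM

### 2.1 The Method

All replications are independent. Let $Y_i(n)$ count the successes of system $i$ in $n$ rounds. A set $S$ of $b$ systems *leads by $r$* at round $n$ if

$$\min_{i\in S}Y_i(n)-\max_{j\notin S}Y_j(n)\ge r.$$

The procedure GLR($r$), for an integer $r\ge1$, is as follows.

**Repeat** Evaluate every system once.

**Until** some set of $b$ systems leads by $r$. Return that set.

If all success probabilities lie in $(0,1)$, the procedure terminates almost surely, because $P(|Y_i(n)-Y_j(n)|<r)\to0$ for $i\ne j$.

A *problem* is a finite set of solutions $x$ with success probabilities $p(x)\in(0,1)$ and maximum $p^*$. Fix a population size $N>b$ and any first generation of $N$ solutions. The search repeats two steps.

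**Subset Selection** Run GLR($r_t$) on generation $t$ with fresh replications. Copy the returned elite $E_t$ into generation $t+1$.

**In-Fill** Fill the other $N-b$ positions by any rule depending on the past, such as crossover and immigration.

Repeated solutions are allowed and count as separate systems. The in-fill rule is *admissible* if, for some $\eta>0$, each new generation contains an optimum with conditional probability at least $\eta$ given the past. One uniformly drawn immigrant ensures this.

### 2.2 Convergence Theorem

We use Ville's inequality: a nonnegative supermartingale started at 1 ever reaches $x$ with probability at most $1/x$. A basic example is the martingale

$$\exp\{(\theta(p_i)-\theta(p_j))(Y_j(n)-Y_i(n))\}.\tag{3}$$

Put $\varphi(t)=\log(1+e^t)$, so that $\Lambda_y(t)=\varphi(\theta(y)+t)-\varphi(\theta(y))$. The function $\Phi$ is strictly convex, with $\Phi(0)=0$, $\Phi'(0)=q-p<0$ and $\Phi(\infty)=\infty$. Hence $\gamma(q,p)$ is well defined and continuous.

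**Lemma 1** *Let $\gamma=\gamma(q,p)$. Then $\theta(p)-\theta(q)<\gamma<b(\theta(p)-\theta(q))$ and $\gamma\ge 8b(p-q)/(b+1)$. Moreover, for $0<d<\gamma/b$,*

$$\chi(d):=b[\varphi(\theta(q)+\gamma/b)-\varphi(\theta(q)+d)]+\Lambda_p(bd-\gamma)<0.$$

*Proof.* We have $\chi(0)=\chi(\gamma/b)=0$ and

$$\chi'(d)=b[\varphi'(\theta(p)-\gamma+bd)-\varphi'(\theta(q)+d)].$$

This has the sign of $\theta(p)-\theta(q)-\gamma+(b-1)d$, which increases strictly in $d$. The sign must therefore change once, from negative to positive, inside $(0,\gamma/b)$. This proves $\chi<0$ there, and the signs at the two endpoints give the strict bounds on $\gamma$.

Hoeffding's lemma gives $\Phi(\beta)\le-\beta(p-q)+\beta^2(b+1)/(8b)$, which proves the remaining bound. □

The difference $\theta(p)-\theta(p-\delta)$ has minimum $\lambda(\delta)$ at $p=(1+\delta)/2$, and tends to infinity at both ends of $(\delta,1)$. So the minimum defining $\gamma_b(\delta)$ is attained, and

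$$\lambda(\delta)<\gamma_b(\delta)<b\lambda(\delta),\qquad \gamma_b(\delta)\ge\frac{8b\delta}{b+1}.\tag{4}$$

A second-order expansion of $\Phi$ at $p=(1+\delta)/2$, together with (4), gives $\gamma_b(\delta)/\lambda(\delta)\to2b/(b+1)$ as $\delta\to0$.

The next lemma uses classical exponential tilting. Its power of $r$ is the order of a random walk's Green function along its drift (Ney and Spitzer 1966), which we derive directly.

**Lemma 2** *Let system 1 have success probability $p$, and let a set $S$ of $b$ systems have success probability $q<p$. Put $\gamma=\gamma(q,p)$.*

*(a) Uniformly for $(q,p)$ in compact subsets of $\{0<q<p<1\}$,*

$$\sum_n P\Big(\min_{i\in S}Y_i(n)-Y_1(n)\ge r\Big)\le Cr^{-(b-1)/2}e^{-\gamma r}.$$

*(b) Add $m-b-1$ systems with success probability $\zeta$. There is $\zeta\in(0,q)$ for which GLR($r$) returns a set omitting system 1 with probability at least $cr^{-(b-1)/2}e^{-\gamma r}$, where $c>0$ is independent of $r$. For $\zeta=0$ the same holds with $c$ also independent of $m$.*

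*Proof.* Define $u,v$ by $\theta(u)=\theta(p)-\gamma$ and $\theta(v)=\theta(q)+\gamma/b$. Then $u<q$ by Lemma 1, and $v-u=\Phi'(\gamma)>0$. Let $Q$ give probability $u$ to system 1 and $v$ to the members of $S$, leaving the other systems unchanged.

Put $Z(n)=(Y_i(n)-Y_1(n))_{i\in S}$. Since $\Phi(\gamma)=0$, the likelihood ratio for $n$ rounds is

$$\frac{dP}{dQ}=\exp\Big\{-\frac\gamma b\sum_{i\in S}Z_i(n)\Big\}.\tag{5}$$

Let $G(z)=\sum_{n\ge0}Q(Z(n)=z)$.

(a) If all coordinates of $z$ are at least $r$, only $n\ge r$ contribute to $G(z)$. Condition on $Y_1(n)$ and on one count from $S$. Each of the other $b-1$ counts takes its required value with probability at most $Cn^{-1/2}$. A single coordinate of $Z$ has positive drift, so its expected number of visits to any point is bounded. Thus $G(z)\le Cr^{-(b-1)/2}$. Multiplying by (5) and summing the geometric series over $z$ proves (a).

(b) Let $r$ be large. There are at least $cr$ pairs $(n,x)$ with $|n-r/(v-u)|\le\sqrt r$ and $|x-nu|\le\sqrt r$. For each pair, the local limit theorem gives

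$$Q\big(Y_1(n)=x,\ Y_i(n)=x+r\text{ for all }i\in S\big)\ge cr^{-(b+1)/2}.$$

Hence $Z$ hits $(r,\dots,r)$ with $Q$-probability $G(r,\dots,r)/G(0)\ge cr^{-(b-1)/2}$.

Take $\zeta=u/2$ or $\zeta=0$. Outside an event of $Q$-probability $Ce^{-cr}$, no coordinate of $Z$ ever reaches $-r$, and no added system exceeds system 1 at any round $n\ge r$. This follows from (3) and Hoeffding's inequality. The second condition is automatic when $\zeta=0$.

Under these conditions $S$ leads by $r$ at the hitting time, so GLR has stopped by then. It cannot have returned a set containing system 1, because such a set omits a member of $S$. At the hitting time (5) equals $e^{-\gamma r}$, which proves (b) for large $r$. For bounded $r$, use the event that in the first $r$ rounds the members of $S$ always succeed and all others fail. □

A search can also lose $\Delta$ through several small errors. We show that this is exponentially less likely than the bound for one large error. Fix a problem with $p=p^*>\Delta$, and put $q=p-\Delta$ and $\gamma=\gamma(q,p)$. Define the potential of an elite by

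$$\Psi(E)=\sum_{x\in E}\big(\theta(p(x))-\theta(q)\big)^+.$$

It takes finitely many values, and it vanishes exactly when every member has $p(x)\le p^*-\Delta$.

**Lemma 3** *There are $c,C>0$, depending on the problem, $N$, $b$ and $\Delta$, such that the following hold conditionally on the past up to the formation of generation $t$.*

*(a) If generation $t$ contains an optimum, then $P(\Psi(E_t)=0)\le Cr_t^{-(b-1)/2}e^{-\gamma r_t}$.*

*(b) If generation $t$ contains an optimum and $\psi>0$, then*
$$P(E_t\text{ contains no optimum},\ \Psi(E_t)=\psi)\le Ce^{-(\gamma+c-\psi)r_t}.$$

*(c) For $t\ge2$, $P(\Psi(E_t)=\psi)\le Ce^{-(\Psi(E_{t-1})-\psi)r_t}$.*

*Proof.* It suffices to bound the probability of returning each fixed set $S$ of positions. In (a) and (b), let system 1 be an optimum.

(a) Raising the success probabilities in $S$ to $q$ can only increase their counts. Apply Lemma 2(a).

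(b) Let the members of $S$ have probabilities $y_i<p$, and put

$$d_i=\min\{(\theta(y_i)-\theta(q))^+,\gamma/b\},\qquad \beta_i=\gamma/b-d_i.$$

Then $0<\sum d_i\le\psi$. If $\sum d_i=\gamma$, then $\psi\ge\gamma$, and (3) applied to system 1 and one member of $S$ suffices.

Otherwise, note that $\Lambda_{y_i}(\beta_i)\le\varphi(\theta(q)+\gamma/b)-\varphi(\theta(q)+d_i)$. Convexity of $\varphi$ and Lemma 1 give

$$\sum_i\Lambda_{y_i}(\beta_i)+\Lambda_p\Big(-\sum_i\beta_i\Big)\le\chi\Big(\frac1b\sum_i d_i\Big)<0.$$

The left side stays negative when all $\beta_i$ are multiplied by some $\rho>1$. So $\exp\{\rho\sum_i\beta_i(Y_i-Y_1)\}$ is a supermartingale, and $S$ is returned with probability at most $\exp\{-\rho(\gamma-\sum d_i)r_t\}$. This exponent strictly exceeds $\gamma-\psi$. Only finitely many lists $(y_i)$ occur, so one $c>0$ serves for all of them.

(c) Pair the positions $i\in E_{t-1}\setminus S$ with the positions $j\in S\setminus E_{t-1}$. Multiply the independent martingales (3) over the pairs with $p_i>p_j$. If $S$ is returned, the product reaches $\exp\{r_t\sum(\theta(p_i)-\theta(p_j))^+\}$. The sum is at least $\Psi(E_{t-1})-\Psi(S)$, and Ville's inequality applies. □

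**Theorem 1** *Fix $N>b\ge2$ and $\Delta\in(0,1)$, and let the leads $r_t$ be nondecreasing.*

*If (2) holds, then for every problem and every admissible in-fill rule, almost surely $E_t$ contains a solution with $p(x)>p^*-\Delta$ for all large $t$.*

*If (2) fails, there are a problem and an admissible rule for which, almost surely, $E_t$ contains no such solution for infinitely many $t$.*

*Proof.* Assume (2). The case $p^*\le\Delta$ is trivial, so use the notation of Lemma 3. Since $\gamma\ge\gamma_b(\Delta)$, the numbers $a_t=r_t^{-(b-1)/2}e^{-\gamma r_t}$ are summable. They are also nonincreasing, so $ta_t$ is bounded and $r_t\ge c\log t$ for large $t$.

Put $k_t=\lceil(2/\eta)\log t\rceil$. By admissibility and the Borel-Cantelli lemma, almost surely, for all large $t$, one of the generations $t+1,\dots,t+k_t$ contains an optimum.

Let $F_t$ be the event that generation $t$ contains an optimum, $E_t$ does not, and $\Psi(E_{t'})=0$ for some $t'\in[t,t+k_t]$. Suppose that $\Psi(E_{t'})=0$ for a large $t'$, and let $t\le t'$ be the last generation up to $t'$ that contains an optimum. Then $E_t$ contains none, so $F_t$ occurs. It therefore suffices to prove $\sum P(F_t)<\infty$.

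The part of $F_t$ with $\Psi(E_t)=0$ has probability at most $Ca_t$, by Lemma 3(a). On the remaining part, list the successive record lows of the potential from generation $t$ onward:

$$\psi_0>\psi_1>\dots>\psi_j=0\quad\text{at times}\quad t=t_0<t_1<\dots<t_j\le t+k_t.$$

For $i\ge1$, the potential just before $t_i$ is at least $\psi_{i-1}$, and $r_{t_i}\ge r_t$. Successive conditioning and Lemma 3(b),(c) bound the probability of a given list by

$$C^{j+1}e^{-(\gamma+c-\psi_0)r_t}\prod_{i=1}^je^{-(\psi_{i-1}-\psi_i)r_t}=C^{j+1}e^{-(\gamma+c)r_t}.$$

The potential has a finite range, so $j$ is bounded and there are at most $Ck_t^C$ lists. As $k_t\le Cr_t$, their total probability is at most $Ca_t$. This proves the first assertion.

Now suppose that (2) fails. Choose $p$ and $q=p-\Delta$ attaining $\gamma_b(\Delta)$. Take as the problem the $N$ systems of Lemma 2(b), with $\zeta>0$. Start with all $N$ solutions and draw immigrants without duplicating a solution already present. Every generation is then the whole problem, so the rule is admissible and the selections are independent. Their failure probabilities have infinite sum by Lemma 2(b). The second Borel-Cantelli lemma completes the proof. □

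For example, leads that eventually equal $\lceil(\log t+\sigma\log\log t)/\gamma_b(\Delta)\rceil$ satisfy (2) exactly when $\sigma>(3-b)/2$.

Letting $\Delta\to0$ gives a second consequence. For nondecreasing leads, the elite almost surely contains an exact optimum for all large $t$, for every problem and admissible rule, if and only if $r_t/\log t\to\infty$. Indeed, this condition implies (2) for every $\Delta$. Conversely, (2) forces $\liminf r_t/\log t\ge1/\gamma_b(\Delta)$, and $\gamma_b(\Delta)\to0$ by (4).

## 3 SELECTION AMONG MANY BINOMIAL SYSTEMS

Fix $b\ge2$ and $\delta\in(0,1)$. In this section $c$ and $C$ denote positive constants depending only on $b$ and $\delta$. Write $\lambda=\lambda(\delta)$, $\gamma_b=\gamma_b(\delta)$, $L=\log m$ and $s=r-1$. Bernoulli relative entropy is denoted by KL.

Let system 1 have the largest probability $p$, put $q=p-\delta$, and call system $i$ *bad* if $p_i\le q$. Let $\varepsilon(m,r)$ be the supremum, over $(p_i)\in(0,1)^m$, of the probability that GLR($r$) returns only bad systems. By continuity over finitely many rounds, lower bounds for $\varepsilon$ may use bad systems with $p_i=0$.

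We will compare $\varepsilon$ with

$$U(m,r)=r^{-(b-1)/2}e^{-\gamma_br}+r^{-1}Le^{-b\lambda r}.$$

Put $c_0=(b\lambda-\gamma_b)/2$, which is positive by (4). Note that

$$L\le e^{c_0r}\quad\Longrightarrow\quad(L+r)e^{-b\lambda r}\le Cr^{-(b-1)/2}e^{-\gamma_br}.\tag{6}$$

### 3.1 The Upper Bound

We may assume that there are at least $b$ bad systems. Let $H_n$ be the event that a set of bad systems leads by $r$ at round $n$, and let $M_n$ be the $(b+1)$-st largest count. For $X_n\sim\mathrm{Bin}(n,q)$ put

$$\kappa_n(x)=\frac{P(X_n\ge x+r)}{P(X_n>x)},$$

with $\kappa_n(x)=0$ when $x+r>n$.

**Lemma 4** *The function $\kappa_n$ is nonincreasing, and*

$$P(H_n)\le E\,\kappa_n(\max\{M_n,Y_1(n)\})^b.\tag{7}$$

*With $u=(x+1)/(n+1)$, $z=s/(n+1)$ and $x+r\le n$,*

$$\kappa_n(x)\le\exp\Big\{-(n+1)\int_u^{u+z}(\theta(y)-\theta(q))^+dy\Big\}\le e^{-s[\lambda+\lambda'(\delta)(x/n-p)]}.\tag{8}$$

*Finally,*

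$$P(H_n)\le\min\big\{e^{-(\theta(p)-\theta(q))s},\ e^{-b\lambda s+Cs^2/n},\ me^{-n\delta^2}\big\}.\tag{9}$$

*Proof.* The ratio defining $\kappa_n$ is nonincreasing in $x$ by log-concavity. It is nondecreasing in the success probability by the monotone likelihood ratio property.

Fix a set $S$ of $b$ bad systems and condition on the other counts, whose maximum is $x$. The probability that $S$ leads by $r$ is at most $\kappa_n(x)^b$ times the probability that it leads by 1. When it leads by 1, we have $x=M_n\ge Y_1(n)$. At most one set leads by 1, so summing over $S$ proves (7).

Let $f_q$ be the mass function of $X_n$. Log-concavity gives

$$\frac{P(X_n\ge j+1)}{P(X_n\ge j)}\le\min\Big\{1,\frac{f_q(j+1)}{f_q(j)}\Big\},\qquad \frac{f_q(j+1)}{f_q(j)}=e^{\theta(q)-\theta((j+1)/(n+1))}.$$

Multiplying over $j=x+1,\dots,x+s$ proves the first bound in (8). For the second, convexity of $\lambda(\cdot)$ gives

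$$(\theta(y)-\theta(q))^+\ge\lambda((y-q)^+)\ge\lambda+\lambda'(\delta)(y-p),$$

and $u\ge x/n$.

The same product shows that

$$\kappa_n(x)\le \frac{f_q(x+s)}{f_q(x)}=e^{-(\theta(p)-\theta(q))s}\frac{f_p(x+s)}{f_p(x)}.$$

Averaging over $x=Y_1(n)$ and using $\kappa_n^b\le\kappa_n$ gives the first bound in (9). The second follows from (7), (8) and Hoeffding's lemma. The third is a union bound on the events $Y_i(n)\ge Y_1(n)$ for bad $i$. □

Comparison with an integral also gives, for $y\ge0$,

$$\sum_{n\ge1}\min\{e^{-y},me^{-n\delta^2}\}\le\delta^{-2}(1+y+L)e^{-y}.\tag{10}$$

**Lemma 5** *For all $m>b$ and $r\ge1$, $\varepsilon(m,r)\le CU(m,r)$.*

*Proof.* We may take $r$ large, and we bound $\sum_nP(H_n)$. If $\theta(p)-\theta(q)\ge b\lambda+1$, then (9) and (10) suffice. Otherwise $p$ lies in a fixed compact subset of $(\delta,1)$, and all estimates below are uniform on that set. Put $\gamma=\gamma(q,p)\ge\gamma_b$.

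*Rounds $n\le r^2$.* By (7),

$$P(H_n)\le\sum_xP(Y_1(n)=x)\,\kappa_n(x)^b.$$

Use $u,z$ as in Lemma 4. If $u<q$, then $P(X_n>x)\ge P(X_n\ge nq)\ge c$. By Lemma 2(a), these terms total at most $Cr^{-(b-1)/2}e^{-\gamma r}$.

Suppose $u\ge q$, and put $d=\theta(u)-\theta(q)$. Let $K(u)=\mathrm{KL}(u\|p)$ for $u<p$, and $K(u)=0$ otherwise. Since $Y_1(n)=x$ implies $Y_1(n+1)\le x+1$, Chernoff's bound and (8) show that the term is at most $e^{-(n+1)W}$, where

$$W=bdz+b\,\mathrm{KL}(u+z\|u)+K(u).$$

We claim that $W\ge(\gamma+c)z$. Let $d_1$ be the midpoint of $\gamma/b$ and $\theta(p)-\theta(q)$. By Lemma 1, the claim is immediate for $d\ge d_1$.

For $0\le d\le d_1$ we have $u<p$. Put $\beta=(\gamma-bd)^+$. The inequality $b\,\mathrm{KL}(u+z\|u)\ge\beta(u+z)-b\Lambda_u(\beta/b)$ gives $W\ge\gamma z+R$, where

$$R=[K(u)+\beta u+\Lambda_p(-\beta)]-[b\Lambda_u(\beta/b)+\Lambda_p(-\beta)].$$

The first bracket is $\mathrm{KL}(u\|u')$, where $\theta(u')=\theta(p)-\beta$. There are three cases.

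- If $d=0$, the second bracket vanishes and $u'<q=u$.
- If $0<d<\gamma/b$, the second bracket is $\chi(d)<0$.
- If $d\ge\gamma/b$, then $R=K(u)>0$.

So $R>0$ throughout, and compactness gives $R\ge c\ge cz$. This proves the claim. The $O(r^4)$ terms with $u\ge q$ therefore total at most $Cr^4e^{-(\gamma+c)r}\le CU$.

*Rounds $n>r^2$.* Here (9) gives $P(H_n)\le Ce^{-b\lambda r}$. By (10), these rounds contribute at most $C(L+r)e^{-b\lambda r}$. In view of (6), we may assume $L>e^{c_0r}$. Then $L$ is large, $r\le C\log L$, and $e^{-b\lambda r}\ge L^{-C}$.

For bad $i$ put $I_i=\mathrm{KL}(p\|p_i)\ge2\delta^2$. Define $T$ by $\sum_{i\text{ bad}}e^{-TI_i}=1$, so that $0\le T\le CL$. For $y$ in a fixed neighborhood of $p$, we have $|\theta(y)-\theta(p_i)|\le C(1+\log(1/p_i))\le CI_i$. Hence

$$|\mathrm{KL}(y\|p_i)-I_i|\le C|y-p|\,I_i.\tag{11}$$

Put $D=L^{0.9}$ and fix a sufficiently small $c_1>0$. The rounds with $r^2<n\le D$ or $|n-T|\le D$ contribute at most $CDe^{-b\lambda r}\le CU$.

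For $n>T+D$, take $y=p-c_1(n-T)/n$. By (11), $n\,\mathrm{KL}(y\|p_i)\ge(T+(n-T)/2)I_i$. The event $H_n$ requires either a bad count of at least $ny$ or $Y_1(n)\le ny$. Therefore

$$P(H_n)\le e^{-\delta^2(n-T)}+e^{-2c_1^2(n-T)^2/n}.$$

These rounds total at most $CLe^{-cL^{0.8}}\le CU$.

For $D<n<T-D$, choose a multiple $y$ of $1/n$ with

$$\frac{c_1(T-n)}{2T}\le y-p\le \frac{c_1(T-n)}{T}.$$

By (11), $n\,\mathrm{KL}(y\|p_i)\le(T-(T-n)/2)I_i$. We use the standard bound $P(Y_i(n)=ny)\ge(n+1)^{-1}e^{-n\mathrm{KL}(y\|p_i)}$. It shows that the expected number of bad counts of at least $ny$ is at least $(n+1)^{-1}e^{\delta^2(T-n)}\ge e^{cD}$.

The counts are independent, so Chernoff's bound gives $P(M_n<ny)\le e^{-L}$. Now (7) and (8) yield

$$P(H_n)\le Ce^{-b\lambda r}e^{-cr(T-n)/T}+e^{-L}.$$

The sum over these rounds is at most $C(T/r)e^{-b\lambda r}+Te^{-L}\le CU$. □

### 3.2 The Lower Bound

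The first term of $U$ comes from only $b$ serious competitors, as in Lemma 2(b). The second comes from a large crowd of competitors. We analyze it by Poissonization and the second moment method.

**Lemma 6** *If $L$ is sufficiently large and $L>e^{c_0r}$, then*

$$\varepsilon(m,r)\ge\min\{2/3,\ cr^{-1}Le^{-b\lambda r}\}.$$

*Proof.* Call a probability *negligible* if it is $O(e^{-cL^{1/2}})$. Since $r\le C\log L$, such probabilities are $o(e^{-b\lambda r})$.

Take $p=(1+\delta)/2$ and $q=(1-\delta)/2$. Let system 1 have probability $p$, let a Poisson number of systems with mean $m/2$ have probability $q$, and give the rest probability 0. The Poisson number exceeds $m-1$ with negligible probability. Since a supremum dominates an average, it suffices to bound the error in this model. The sample paths of the $q$-systems form a Poisson process. Write $\mu$ for its intensity measure.

*Levels.* Put $L'=L-\frac12\log L$, $T=L'/\mathrm{KL}(p\|q)$ and $\xi=\xi_0/r$, where $\xi_0$ is a small constant. The *window* consists of the integers in $[(1-2\xi)T,(1-\xi)T]$. For $n$ in the window, define $y_n>p$ by $n\,\mathrm{KL}(y_n\|q)=L'$, and put $x_n=\lfloor ny_n\rfloor$. Then $c\xi\le x_n/n-p\le C\xi$.

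Stirling's formula shows that $\mu\{Y(n)=x_n\}$ lies between two positive constants. The ratio $f_q(j+1)/f_q(j)$ is at most $e^{-\lambda}$ for $j\ge x_n$, and at least $e^{-\lambda-C/r}$ for $x_n\le j<x_n+r$. Define $V_n^a=\{Y(n)\ge x_n+a\}$ and $\nu=e^{-\lambda r}$. Then

$$\mu\{Y(n)=x_n+k\}\le Ce^{-\lambda k}\ \ (k\ge0),\qquad\mu(V_n^r)\ge c\nu.\tag{12}$$

For $n<n'$ in the window, put $t=\theta(y_{n'})-\theta(q)\ge\lambda$. We have

$$L'=tn'y_{n'}-n'\Lambda_q(t),\qquad L'\ge tny_n-n\Lambda_q(t).$$

Since $\Lambda_q(t)/t$ increases in $t$, it follows that $x_{n'}-x_n\ge(n'-n)\Lambda_q(\lambda)/\lambda-1$.

Condition on $Y(n)=x_n+a+k$, and apply Chernoff's bound with parameter $\lambda/2$ to the increment from $n$ to $n'$. By (12) and strict convexity of $\Lambda_q$, for $a\ge1$,

$$\mu(V_n^a\cap V_{n'}^a)\le C\sum_{k\ge0}e^{-\lambda(a+k)+\lambda k/2}\,e^{-(n'-n)[\Lambda_q(\lambda)/2-\Lambda_q(\lambda/2)]}\le Ce^{-\lambda a-c(n'-n)}.\tag{13}$$

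*Occurrence of a lead.* Let $A_n$ be the event that $V_n^1$ contains exactly $b$ paths, all of them in $V_n^r$. By (12), $P(A_n)\ge c\nu^b$. Count pairs of $b$-sets of paths according to the size $j$ of their intersection. By (12) and (13),

$$P(A_n\cap A_{n'})\le C\sum_{j=0}^b\mu(V_n^r\cap V_{n'}^r)^j\nu^{2(b-j)}\le C\big(\nu^{2b}+\nu^be^{-c|n-n'|}\big).$$

By the second moment inequality, a block of $\ell=\lceil L^{1/2}\rceil$ consecutive rounds contains an occurrence of some $A_n$ with probability at least $c\min\{1,\ell\nu^b\}$.

The window holds $J\ge cL/(r\ell)$ such blocks, separated by $\ell$ rounds. By (13), the paths that lie in $V_n^1\cap V_{n'}^1$ for rounds in different blocks have negligible total intensity. Delete those paths. This changes nothing except with negligible probability, and the block events now depend on disjoint regions of path space, so they are independent. Up to a negligible term, some $A_n$ therefore occurs with probability at least

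$$1-\exp\{-c\min(J,Lr^{-1}\nu^b)\}.\tag{14}$$

*Exclusion of system 1.* Take $y=p+c_2\xi$ with $c_2$ small, so that $ny\le x_n$ throughout the window. Let $c_3$ be a small constant.

For $n\le c_3L$, the expected number of $q$-systems with no failure is at least $\sqrt m/2$. For $c_3L<n\le(1-\xi)T$, we have $n\,\mathrm{KL}(\lceil ny\rceil/n\,\|\,q)\le(1-\xi/2)L$. So the expected number of $q$-systems with count at least $ny$ is at least $e^{\xi L/3}$, while $P(Y_1(n)>ny)\le e^{-c\xi^2L}$.

Outside a negligible event, two things therefore hold. At every round up to $(1-\xi)T$, at least $b$ other systems have counts at least $Y_1(n)$. Also, $Y_1(n)\le x_n$ throughout the window.

The first fact prevents GLR from returning a set containing system 1 during this period. The second shows that on $A_n$ a bad set leads by $r$, so GLR has stopped. Thus (14), less a negligible term, bounds the error from below. Since $J\to\infty$, the lemma follows. □

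### 3.3 The Smallest Valid Lead

**Theorem 2** *Fix $b\ge2$ and $\delta\in(0,1)$. There are $c,C>0$, depending only on $b$ and $\delta$, such that for all $m>b$ and $r\ge1$,*

$$\min\{2/3,\ cU(m,r)\}\le\varepsilon(m,r)\le CU(m,r).$$

*For $0<\alpha\le1/2$, put $a=\log(1/\alpha)$ and $a'=a+\log\log m$. The smallest lead with $\varepsilon(m,r)\le\alpha$ is*

$$r^*=\max\left\{\frac{a-\frac{b-1}2\log a}{\gamma_b(\delta)},\ \frac{a'-\log a'}{b\lambda(\delta)}\right\}+O(1),\tag{15}$$

*where the $O(1)$ term is bounded uniformly in $m$ and $\alpha$.*

*Proof.* The upper bound is Lemma 5. Apply Lemma 2(b) with $\zeta=0$ at a pair attaining $\gamma_b$. This bounds $\varepsilon$ below by a constant times the first term of $U$. If $L$ is bounded or $L\le e^{c_0r}$, that term dominates the second up to a constant, by (4) and (6). Otherwise Lemma 6 supplies the second term.

For $\alpha\le1/2$, the condition $CU\le\alpha$ is thus sufficient for $\varepsilon\le\alpha$, and $cU\le\alpha$ is necessary. Each term of $U$ shrinks by a factor of at least $e^{\gamma_b}$ when $r$ increases by one. Setting each term equal to $\alpha$ gives (15). □

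## 4 COMPUTATIONAL COMPARISONS

The constants in Theorem 2 are not explicit. The following weaker bound can be evaluated directly.

**Proposition 1** *For $m>b\ge2$, $r\ge1$ and $\delta\in(0,1)$, put $g=8b\delta/(b+1)$ and $s=r-1$. Then*

$$\varepsilon(m,r)\le\delta^{-2}(1+gs+\log m)e^{-gs}.\tag{16}$$

*Proof.* Since $\theta'\ge4$, (8) gives, for $0\le\beta\le4bz$,

$$\frac{-b\log\kappa_n(x)}{n+1}\ge2b\big[(u+z-q)_+^2-(u-q)_+^2\big]\ge\beta(u+z-q)-\frac{\beta^2}{8b}.$$

For $u\le q$, the last inequality follows by completing the square. For $u>q$, the middle expression has slope $4bz\ge\beta$ in $u$.

At $x=Y_1(n)$ we have $u\ge Y_1(n+1)/(n+1)$. So (7) and Hoeffding's lemma give

$$P(H_n)\le\exp\{-(n+1)[\beta z+\beta\delta(1-\beta/g)]\}.$$

Take $\beta=\min\{g,4bz\}$. Because $4b\delta\ge g$, the bracket is at least $gz$. Hence $P(H_n)\le e^{-gs}$, and (9) and (10) finish the proof. □

Table 1 evaluates the two formulas. It involves no simulation.

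Table 1: Sufficient leads for $b=10$ and $\delta=0.1$.

| $m$ | (1), $\alpha=10^{-2}$ | (16), $\alpha=10^{-2}$ | (1), $\alpha=10^{-4}$ | (16), $\alpha=10^{-4}$ |
|---|---|---|---|---|
| $10^2$ | 17 | 18 | 29 | 25 |
| $10^4$ | 29 | 18 | 41 | 25 |
| $10^6$ | 41 | 19 | 52 | 25 |

The difference is greater over a whole search. With the settings in Table 2 of Zheng and Allen (2007), where $N=100$, $b=10$ and $\Delta=0.1$, formula (1) requires a lead of about $4.7\times10^4$ in generation 100. By (4), the schedule $r_t=\lceil\frac{11}8\log(t+1)\rceil$ satisfies (2). It uses a lead of 7 in that generation and converges to within $\Delta$ with probability one.

## 5 CONCLUSIONS

For elites of fixed size $b\ge2$ and nondecreasing leads, condition (2) is necessary and sufficient for almost sure convergence to within $\Delta$ over all finite binomial problems and admissible in-fill rules. The same exponent governs one of the two terms in the worst-case error of a single selection. For fixed $b$ and $\delta$, those two terms determine the smallest valid lead up to a constant.

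The necessity statements concern worst cases, so a particular problem or in-fill rule may need less evidence. The results do not cover GLR with elimination or non-binomial outputs. The exact constants in Theorem 2, and its sharp form when $b$ grows with $m$, are not determined here.
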